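# A Computational Phase Transition in Degree-Capped Uniform Link Insertion for Uncertain Seeds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Tang recently asked how to insert $k$ probabilistic links so that seeds that may fail to activate reach as many users as possible under the independent cascade model. The objective is not submodular, and their guarantee depends on the data. We determine the approximability of the total spread when each user may gain at most $d$ incoming and $d$ outgoing links, for a fixed $d\ge2$. We assume that any seed may be linked to any user, that all new links have the same probability $q$, and that existing links out of seeds have probability at least $q$.

The answer changes abruptly at $qd=1$. For fixed $q$ and networks with $n$ nodes, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio is $n^{-1+o(1)}$ if $qd<1$, is $n^{-3/4+o(1)}$ if $qd=1$, and is a positive constant if $qd>1$. Under the randomized Almost-Exponential Time Hypothesis, this constant is $\Theta(\min\{1,qd-1\}^3)$. We also find the optimal exponent when $qd-1$ is polynomially small, which shows that the transition has width $n^{-1/4}$. One randomized algorithm attains all these ratios, with no assumption on the seed probabilities.

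## 1 INTRODUCTION

Influence maximization (IM) selects the users from whom a campaign starts [15]. A platform can also help a campaign by recommending its seeds to other users. If the seeds are certain to activate, choosing these links is a submodular problem and has a $(1-1/e-\varepsilon)$-approximation [7, 10].

Chen and Tang [8] allow each seed to fail and call the resulting problem IMAUS. They show that submodularity is lost, because one new link can activate the source of another. Their sandwich algorithm has a ratio that depends on the instance. It leaves open when a guarantee can be promised in advance.

We answer this question for uniform links under a limit on the number of links per user. Such limits go back to Chaoji et al. [6], whose guarantee concerns a proxy for the spread. To our knowledge, no constant-factor guarantee for the true spread of uncertain seeds was known under these limits.

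**Applications.** A user has only a few recommendation slots, and a platform may also limit how often one account is promoted. Both restrictions bound the degrees of the inserted graph. Our results say how large the bound $d$ must be for reliable optimization to be possible: it must exceed $1/q$.

**Challenges.** A natural way to use unreliable seeds is to link them to a hub and to link the hub to influential users. Degree caps forbid this. The hub has to be replaced by a sparse network whose own edges fail. Hardness is also delicate. Every missing link out of a seed is a candidate, so a reduction cannot forbid the shortcuts that bypass its gadgets.

**Contributions.** Consider the problem with all candidate links available at probability $q$, existing links out of seeds at least as strong, and a fixed cap $d\ge2$ (Definition 3.1). Put $\Delta=qd-1$ and

$$
\rho(n,\Delta)=
\begin{cases}
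1/(n|\Delta|), & \Delta\le -n^{-1/4},\\[2pt]
n^{-3/4}, & |\Delta|\le n^{-1/4},\\[2pt]
\min\{1,\Delta\}^3, & \Delta\ge n^{-1/4}.
\end{cases}
\tag{1}
$$

We prove the following for the total spread.

1. The spread is bounded on both sides in terms of a product of two coverage functions. (§4)
2. Two greedy selections followed by random wiring give an $\Omega(\rho)$-approximation, with an absolute hidden constant. (§5)
3. Ratio $n^{\varepsilon}\rho$ is NP-hard when $\Delta$ is a nonpositive constant, and when it is polynomially small with either sign. (§6.2)
4. For fixed $0<\Delta\le1$, the ratio $\Delta^3$ is optimal up to an absolute constant, assuming the randomized Almost-Exponential Time Hypothesis. (§6.3)

Two routine proofs are deferred to Appendix A.

**Table 1: Frequently used notations**

| Notation | Description |
|---|---|
| $G=(V,E)$, $n$ | The network and its number of nodes |
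| $S$, $\mathbf p$ | The seeds and their success probabilities |
| $k$, $d$, $q$ | The budget, the degree cap, the probability of a new link |
| $\Delta$ | $qd-1$ |
| $A_v^+$, $A_v^-$ | The edges of $A$ that leave and enter $v$ |
| $\sigma(A,\mathbf p)$, $\sigma(\mathbf p)$ | The spread with and without the edges $A$ |
| $f(U)$, $g(W)$ | The chance that $U$ is reached, and the spread of $W$ |

## 2 PRELIMINARIES

### 2.1 Influence Propagation

**Cascade model.** Each edge $\langle u,v\rangle$ of a directed graph $G$ is *live* with probability $p_{u,v}$. Each seed $u\in S$ is *successful* with probability $\mathbf p_u\in[0,1]$, and we assume $\mathbf p\ne0$. All these events are independent. A node is *active* if a successful seed reaches it by a live path. Paths are always simple and may have no edges.

We write $\sigma(A,\mathbf p)$ for the expected number of active nodes after a set $A$ of independently live edges is inserted, and $\sigma(\mathbf p)=\sigma(\emptyset,\mathbf p)$.

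**Two coverage functions.** Let $C$ be the random set of active nodes before any insertion. For $U\subseteq S$ and $W\subseteq V$, define

$$
f(U)=\Pr[C\cap U\ne\emptyset],\qquad g(W)=\sum_{v\in V}\Pr[W\text{ reaches }v\text{ by a live path of }G].
$$

Let $f_j$ and $g_j$ be their maxima over sets of at most $j$ nodes. Both functions are monotone and subadditive. Hence $f_j\le\lceil j/i\rceil f_i$ and $g_j\le\lceil j/i\rceil g_i$ for $i\ge1$.

The next lemma is a standard use of sampling and the greedy algorithm [4, 20].

**Lemma 2.1.** In randomized polynomial time one can

- (i) find $Q\subseteq S$ of any given size $h\le|S|$ with $\mathbb E f(Q)\ge f_h/2$;
- (ii) find $W\subseteq V$ of size at most $j$ with $\mathbb E g(W)\ge g_j/2$;
- (iii) estimate $\sigma(A,\mathbf p)$ within any fixed relative error, with exponentially small failure probability.

### 2.2 Percolation Tools

An event is *increasing* if making more edges live or more seeds successful cannot destroy it. Increasing events *occur disjointly* if they are certified by pairwise disjoint sets of live edges and successful seeds.

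**Lemma 2.2 ([2, 11]).** Let $F_1,\dots,F_j$ be increasing events.

- *Harris inequality:* $\Pr[\bigcap_iF_i]\ge\prod_i\Pr[F_i]$, and the same holds for their complements.
- *BK inequality:* the probability that they occur disjointly is at most $\prod_i\Pr[F_i]$.

An *exploration* starts with one found item. Each step processes a found item and finds some number $\xi$ of new ones. It ends when all found items have been processed.

**Lemma 2.3.** Let $\nu>2\beta>0$. Suppose that whenever fewer than $s$ items have been found, the next step satisfies $\mathbb E\xi\ge1+\beta$ and $\mathbb E[\xi(\xi-1)]\le\nu$, conditionally on the past. Then at least $s$ items are found with probability at least $2\beta/\nu$.

## 3 PROBLEM FORMULATION

**Definition 3.1 (Capped IMAUS with uniform links).** Fix an integer $d\ge2$. An instance consists of $G$, $S$, $\mathbf p$, a budget $k$ and a number $q\in(0,1]$, such that $p_{u,v}\ge q$ for every $\langle u,v\rangle\in E$ with $u\in S$. The candidates are all pairs in $(S\times V)\setminus E$ other than loops, and each has probability $q$. A set $A$ of candidates is *feasible* if

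$$|A|\le k\qquad\text{and}\qquad |A_v^+|,\ |A_v^-|\le d\quad\text{for all }v\in V.$$

The goal is to maximize $\sigma(A,\mathbf p)$ over feasible sets. The optimum is denoted by $\mathrm{OPT}$.

**Details on problem setting.** The experiments in [8] also make every pair a candidate, although with nonuniform probabilities. The condition on existing edges says that an established tie is at least as strong as a recommended one. Without it, edges of negligible probability could remove any chosen pairs from the candidate set. Edges out of non-seeds are unrestricted. As in [8, Theorem 5.8], ratios refer to the total spread and not to its increment.

**Approximation guarantee.** Our algorithm covers every value of $q$.

**Theorem 3.2.** There is an absolute constant $c>0$ such that, for every fixed $d\ge2$, a randomized polynomial-time algorithm for Definition 3.1 returns a feasible set $A$ with
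$$\mathbb E\,\sigma(A,\mathbf p)\ge c\,\rho(n,\Delta)\,\mathrm{OPT}.$$

**Computation hardness.** We call a ratio $\alpha$ *NP-hard* if it is NP-hard to distinguish $\mathrm{OPT}\ge x$ from $\mathrm{OPT}<\alpha x/4$, where $x$ is given. A randomized algorithm with expected ratio $\alpha\ge1/n$ would make this distinction. Indeed, each run achieves $\alpha\,\mathrm{OPT}/2$ with probability at least $\alpha/2$, and Lemma 2.1(iii) evaluates the result.

**Theorem 3.3.** Fix $d\ge2$ and $\varepsilon>0$. Let $\Delta$ be either a rational constant in $(-1,0]$, or $\pm1/\lceil n^a\rceil$ for a fixed sign and a fixed rational $a>0$. On instances with $qd=1+\Delta$, the ratio $n^\varepsilon\rho(n,\Delta)$ is NP-hard.

The Almost-Exponential Time Hypothesis (Almost-ETH) [17] states that for no $\eta>0$ can 3SAT on $N$ variables be solved in time $O(2^{N^{1-\eta}})$. We use its version for randomized algorithms.

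**Theorem 3.4.** Assume randomized Almost-ETH. There is an absolute constant $c'$ such that, for every fixed $d\ge2$ and rational $q$ with $0<\Delta\le1$, no randomized polynomial-time algorithm has expected ratio $c'\Delta^3$.

Theorems 3.2 and 3.3 give the following dichotomy.

**Corollary 3.5.** Fix $d\ge2$ and a rational $q$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the problem of Definition 3.1 has a randomized polynomial-time constant-factor approximation if and only if $qd>1$.

**Discussion.** Seed probabilities may be zero. Taking $S=V$, Theorem 3.2 therefore also covers links between arbitrary users, provided that all existing edges have probability at least $q$. The hard instances need no such freedom. They are acyclic, all their seeds have the same positive probability, and no existing edge leaves a seed.

## 4 PRODUCT BOUNDS

### 4.1 Overview

The sandwich strategy of [8] bounds the objective by submodular functions of the edge set. We instead separate the two tasks that new edges perform. They must pick up an activation, which $f$ measures, and deliver it to influential users, which $g$ measures. The product of the two bounds the gain from any insertion. The share of this product that we can realize depends on how well a sparse random graph connects its nodes.

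### 4.2 Lower Bound

Let $Q\subseteq S$ and $Q\subseteq P\subseteq V$. A *$\kappa$-connector* for $(Q,P)$ is a random set $O\subseteq Q\times P$ without loops that has the following property. If each pair of $O$ is kept independently with probability $q$, then each $u\in Q$ reaches each $w\in P$ with probability at least $\kappa$. This probability includes the choice of $O$.

**Lemma 4.1.** If $O$ is a $\kappa$-connector for $(Q,P)$, then $\mathbb E\,\sigma(O\setminus E,\mathbf p)\ge\kappa f(Q)g(P)$.

*Proof.* Fix $v\in V$. Let $F$ be the event that $C\cap Q\neq\emptyset$ and $P$ reaches $v$ in $G$. By the Harris inequality, $\Pr[F]\ge f(Q)\Pr[P\text{ reaches }v]$.

A path from a successful seed to $Q$ can be cut at its first node $u\in Q$. A path from $P$ to $v$ can be started at its last node $w\in P$. Neither shortened path uses an edge of $Q\times P$. So $F$, together with a choice of $u$ and $w$, is determined by the seeds and the edges outside $Q\times P$.

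Condition on these variables. After the insertion, every pair of $O$ is an edge of probability at least $q$ whose state is still unrevealed. Thus $u$ reaches $w$ with probability at least $\kappa$, and then $v$ is active. Summing over $v$ proves the lemma. ∎

### 4.3 Upper Bound

**Lemma 4.2.** Let $T$ be the random set of live edges of $A$. Then
$$\sigma(A,\mathbf p)\le\sigma(\mathbf p)+\mathbb E\big[f_{|T|}\,g_{|T|}\big].$$

*Proof.* Fix $T$, and let $U$ and $W$ be its sets of sources and targets. Suppose that $v\notin C$ becomes active. A live path from a successful seed to $v$ must use $T$, and its first edge in $T$ starts in $C\cap U$. After its last edge in $T$, the path runs in $G$ from $W$ to $v$. This part avoids $C$, since otherwise $v\in C$.

Conditioning on the value of $C$ reveals nothing about edges that start outside $C$. Hence the probability that $v$ is newly active is at most $f(U)\Pr[W\text{ reaches }v\text{ in }G]$. Sum over $v$, use $|U|,|W|\le|T|$, and average over $T$. ∎

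## 5 THE ALGORITHM

### 5.1 A Select-and-Wire Framework

For $Q\subseteq P$, let $\mathrm{Wire}_D(Q,P)$ be the following random set. Draw $D$ independent uniform injections $\pi_1,\dots,\pi_D:Q\to P$ and take all pairs $\langle u,\pi_j(u)\rangle$. Delete loops and merge duplicates. The result has at most $D|Q|$ edges, and all its in-degrees and out-degrees are at most $D$.

Algorithm 1 selects a set $Q$ of seeds that is likely to be reached and a set $W$ of influential users, and wires them together. The size of $W$ is the main decision. An edge into $W\setminus Q$ delivers an activation but does not keep it circulating in $Q$.

**Algorithm 1: Select-and-Wire**

1. If $\Delta<-1/2$, return $\emptyset$.
2. Set $k\leftarrow\min\{k,d|S|\}$, $\ \delta\leftarrow\min\{1,\Delta\}$, $\ D\leftarrow\min\{d,\lceil2/q\rceil\}$ and $h\leftarrow\min\{|S|,\lfloor k/D\rfloor\}$.
3. If $h<(32d)^2$, estimate the spread of every feasible set and return the best one.
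4. Set $r\leftarrow\lfloor k/(Dh)\rfloor$, and choose $b$ as follows:
   - (a) $b\leftarrow\lfloor\delta h/16\rfloor$ if $\Delta\ge n^{-1/4}$ and $\delta h\ge32d$;
   - (b) $b\leftarrow0$ if $\Delta<n^{-1/4}$ and $h>n^{3/4}$;
   - (c) $b\leftarrow h$ otherwise.
5. By independent runs of Lemma 2.1, select $Q$ with $|Q|=h$ and $W$ with $|W|\le rb$.
6. Split $W$ into sets $W_1,\dots,W_r$ of size at most $b$.
7. Return $\bigcup_{i\le r}\mathrm{Wire}_D(Q,Q\cup W_i)\setminus E$.

When line 4 is reached, the parameters satisfy

$$D\ge2,\qquad 1+\delta\le qD<3,\qquad rDh\le k<2rDh,\qquad rD\le d. \tag{2}$$

Only the last relation needs comment. If $h=|S|$, then $rD\le k/|S|\le d$. Otherwise $h=\lfloor k/D\rfloor$, which forces $r=1$. By (2), the output is feasible. If $\Delta\le1$, then $D=d$, and so $r=1$.

### 5.2 Connection Probabilities

**Lemma 5.1.** Suppose that line 4 is reached, and let $|Q|=h$. The set $\mathrm{Wire}_D(Q,P)$ is a $\kappa$-connector in each of the following cases.

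- (i) $|P|\le2h$ and $\kappa=1/(8h)$.
- (ii) $P=Q$ and $\kappa=1/(72\zeta h)$, where $\zeta=\max\{1-qD,\ h^{-1/3}\}$.
- (iii) $\delta h\ge32d$, $\ |P\setminus Q|\le\lfloor\delta h/16\rfloor$ and $\kappa=\delta^2/96$.

*Proof.* Fix $u\in Q$ and $w\in P\setminus\{u\}$.

*Part (i).* The pair $\langle u,w\rangle$ is drawn with probability at least $1-(1-\frac1{2h})^D\ge D/(4h)$. It is kept with probability $q$, and $qD\ge1/2$.

*Reduction to a cluster size.* Let $Y$ be the number of nodes of $Q$ that $u$ reaches, including $u$. We claim that

$$\Pr[u\text{ reaches }w]\ge(\mathbb EY-1)/h. \tag{3}$$

For $w\in Q$ this follows from symmetry. For $w\notin Q$, take any $w'\in Q\setminus\{u\}$ and delete the edges that leave $w'$. This does not affect whether $w'$ is reached, and it makes $w$ and $w'$ symmetric. So $w$ is at least as likely to be reached as $w'$.

*Exploration.* Fix an integer $s\ge D$ and explore $Q$ from $u$. Processing a node $v$ consists of $D$ trials, where trial $j$ reveals $\pi_j(v)$. Call this value *fresh* if it lies in $Q$, has not been found, and differs from $\pi_1(v),\dots,\pi_{j-1}(v)$. If it is fresh, reveal whether its edge is kept. If so, the node is found.

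Suppose that fewer than $s$ nodes have been found. Fewer than $s$ values of $\pi_j$ have then been revealed, and $\pi_j(v)$ is uniform on the remaining values. At least $h-3s$ of these are fresh. Each trial therefore finds a node with conditional probability at least $q(h-3s)/|P|$.

Let $q'\ge0$ be at most this bound, and let $Z$ be the total size of a branching process with offspring law $\mathrm{Bin}(D,q')$. Coupling the trials one at a time shows that $Y$ stochastically dominates $\min\{Z,s\}$.

*Part (ii).* If $\zeta\ge1/9$, part (i) suffices. Otherwise take $s=\lceil h^{2/3}\rceil\ge D$ and put $x=7\zeta$. Since
$$qD(1-3s/h)\ge(1-\zeta)(1-6\zeta)\ge1-x,$$
we may take $q'=(1-x)/D$. The offspring variance is at most $1-x$. The moment formulas for a subcritical branching process give
$$\mathbb EZ=1/x,\qquad \mathbb EZ^2\le(1-x)/x^3+1/x^2=1/x^3.$$
Using $\min\{Z,s\}\ge Z-Z^2/(4s)$ and $sx^2\ge49$, we get $\mathbb EY\ge1/(8\zeta)$. As $\zeta<1/9$, this gives $\mathbb EY-1\ge1/(72\zeta)$. Now apply (3).

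*Part (iii).* Take $s=\lfloor\delta h/16\rfloor$. Then $s\ge2D\ge4$ and $s\ge\delta h/32$. Since
$$qD\,\frac{h-3s}{h+s}\ge(1+\delta)\Big(1-\frac\delta4\Big)\ge1+\frac\delta2,$$
we may take $q'=(1+\delta/2)/D$. Lemma 2.3 with $\beta=\delta/2$ and $\nu=9/4$ gives $\Pr[Z\ge s]\ge4\delta/9$. Hence
$$\mathbb EY-1\ge\frac{4\delta}9(s-1)\ge\frac{\delta s}3\ge\frac{\delta^2h}{96},$$
and (3) completes the proof. ∎

### 5.3 Putting It Together

*Proof of Theorem 3.2.* If $\theta$ is the probability that some seed is successful, then $\sigma(\mathbf p)\ge\theta$ and $\mathrm{OPT}\le n\theta$. So line 1 has ratio at least $1/n$, while $\rho\le2/n$ in that case. At line 3 we have $k=O(d^3)$. The enumeration is then polynomial for fixed $d$, and Lemma 2.1(iii) gives expected ratio at least $1/2$. All other steps take polynomial time.

Suppose that line 4 is reached. For every $j$,
$$f_j\le\Big(1+\frac j{rh}\Big)f_h,\qquad g_j\le\Big(1+\frac j{rh}\Big)g_{rh}.$$
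The first bound holds because either $r=1$ or $h=|S|$. By (2), the number of live edges in any feasible set has mean and variance at most $qk<6rh$. Lemma 4.2 now gives

$$\mathrm{OPT}\le\sigma(\mathbf p)+\Big(49+\frac6{rh}\Big)f_hg_{rh}\le\sigma(\mathbf p)+50f_hg_{rh}. \tag{4}$$

The output $A$ has spread at least $\sigma(\mathbf p)$, and $\rho\le1$. It therefore suffices to prove $\mathbb E\sigma(A,\mathbf p)=\Omega(\rho f_hg_{rh})$.

A union of $\kappa$-connectors for the pairs $(Q,Q\cup W_i)$ is a $\kappa$-connector for $(Q,Q\cup W)$. We apply Lemma 4.1 in each case of line 4.

*Case (a).* Here $\rho=\delta^3$ and $g_{rb}\ge g_{rh}/\lceil h/b\rceil=\Omega(\delta g_{rh})$. Lemma 5.1(iii) gives
$$\mathbb E\sigma(A,\mathbf p)\ge\frac{\delta^2}{96}\cdot\frac{f_h}{2}\cdot\frac{g_{rb}}2=\Omega(\rho f_hg_{rh}).$$

*Case (b).* Here $D=d$, so $\zeta\le\max\{-\Delta,n^{-1/4}\}=1/(n\rho)$. Also $g(Q)\ge h$ and $g_{rh}\le n$. Lemma 5.1(ii) gives
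$$\mathbb E\sigma(A,\mathbf p)\ge\frac{f_h}{144\zeta}\ge\frac{\rho f_hg_{rh}}{144}.$$

*Case (c).* Either $\Delta<n^{-1/4}$ and $h\le n^{3/4}$, or $\rho=\delta^3$ with $\delta<32d/h\le h^{-1/2}$. In both situations $\rho\le1/h$ and $r=1$. Lemma 5.1(i) gives
$$\mathbb E\sigma(A,\mathbf p)\ge\frac{f_hg_h}{32h}\ge\frac{\rho f_hg_{rh}}{32}.\qquad ∎$$

## 6 MATCHING HARDNESS

We first show that no feasible edge set has many long live paths. We then build networks in which a hidden clique provides the connectivity that inserted edges cannot provide alone.

Both reductions use three kinds of nodes: *seeds* $S$, *relays* $L$ and *followers*. Each relay has edges of probability one to $B-1$ private followers, so an active relay contributes $B$ to the spread. All other existing edges go from relays to seeds. Inserted edges can leave only seeds.

### 6.1 Long Paths under Degree Caps

Fix a feasible set $A$ and an integer $t\ge1$. Let $a_v$ be the probability that a live path of $2t$ edges of $A$ starts at $v$. Let $z_v$ be the probability that one ends at $v$.

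**Lemma 6.1.** With $\vartheta=\max\{\Delta,1/t\}$,
$$\sum_va_v\le9qk\vartheta,\qquad\sum_vz_v\le9qk\vartheta,\qquad\sum_{v\notin S}z_v\le18qk\vartheta^2.$$

The extra factor $\vartheta$ in the last bound is the source of the cube in (1).

*Proof.* Put $\theta_0=1$ and $\theta_{j+1}=1-(1-q\theta_j)^d$. This sequence is nonincreasing.

In any digraph with in-degrees at most $d$ and edge probability $q$, a live path of $j$ edges ends at a given node $v$ with probability at most $\theta_j$. We prove this by induction on $j$. A path of $j+1$ edges requires a live edge $\langle u,v\rangle$ and a live path of $j$ edges that ends at $u$ and avoids $v$. For each $u$, this is an increasing event of probability at most $q\theta_j$. By the Harris inequality, none of these events occurs with probability at least $(1-q\theta_j)^d$.

Next we show that $\theta_{t-1}\le9\vartheta$. This is trivial if $\Delta>1/2$, and by monotonicity in $q$ we may assume $\Delta\ge0$. Put $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$. Then $qd_2\le1$ and $q^2d_1d_2\ge2/9$. From $(1-qx)^d\ge(1-qd_1x)(1-qd_2x)$ for $x\in[0,1]$, we obtain
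$$\theta_{j+1}\le(1+\Delta)\theta_j-\tfrac29\theta_j^2.$$
If $\theta_{t-1}>9\Delta$, then $\theta_{j+1}\le\theta_j-\theta_j^2/9$ for all $j<t-1$. Each step then increases $1/\theta_j$ by at least $1/9$, so $\theta_{t-1}\le9/t$.

Let $z_v^{j}$ be the probability that a live path of $j$ edges of $A$ ends at $v$. It is nonincreasing in $j$. A path that ends at $u$ uses no edge leaving $u$, so

$$z_v^{j+1}\le q\sum_{\langle u,v\rangle\in A}z_u^{j}. \tag{5}$$

Thus $\sum_vz_v\le\sum_vz_v^t\le qk\theta_{t-1}\le9qk\vartheta$. Reversing all edges gives the bound on $\sum_va_v$.

Finally, put $I_j=\sum_{v\in S}z_v^j$ and $J_j=\sum_{v\notin S}z_v^j$. Every inserted edge starts in $S$, so (5) gives $I_{j+1}+J_{j+1}\le(1+\vartheta)I_j$. Summing over $t\le j<2t$ yields
$$tJ_{2t}\le I_t-I_{2t}+\vartheta tI_t\le2\vartheta tI_t.$$
Since $I_t\le9qk\vartheta$, the last bound follows. ∎

### 6.2 Proof of Theorem 3.3

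Let $\omega(H)$ denote the clique number of $H$. We use the following theorem.

**Theorem 6.2 ([12, 22]).** For every $\eta\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs with $\omega(H)\ge N^{1-\eta}$ from those with $\omega(H)\le N^\eta$.

In every case of Theorem 3.3, $\rho=\Theta(n^{-\psi})$ for a rational $\psi\in(0,1]$. Also, $\mu:=qd$ lies between a positive constant and $2$ for large $n$.

Fix an integer $J>\max\{10,10/\varepsilon\}$, and take a graph $H$ on $[N]$ from Theorem 6.2 with $\eta=1/J$. In this subsection $N\to\infty$, and hidden constants may depend on all fixed parameters.

**Construction.** Put
$$K=\lceil N^{1-1/J}\rceil,\quad M=dK^{J-1},\quad m=KM,\quad\gamma=\frac1{2J(K+1)},$$
$$n=\lceil N^{(J+5)/\psi}\rceil,\qquad B=\Big\lfloor\frac n{2dN^J}\Big\rfloor,\qquad k=dm.$$
Then

$$dN^{J-1}\le m\le dN^J,\quad\gamma=\Omega(1/N),\quad\rho=\Theta(N^{-J-5}),\quad B=\Theta(N^5n\rho). \tag{6}$$

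For each $j\in[N]$, create a group $S_j$ of $M$ seeds, each with success probability $1/m$. For each tuple $(i_1,\dots,i_J)\in[N]^J$, create $d$ relays labeled by that tuple. Together with the followers, this gives at most $n$ nodes. Add isolated non-seeds to reach exactly $n$.

Let $w_{ij}$ equal $2$ if $i=j$, equal $1$ if $ij$ is an edge of $H$, and equal $0$ otherwise. A relay $\ell$ labeled $(i_1,\dots,i_J)$ has an edge to each $u\in S_j$ with probability

$$p_{\ell,u}=\frac{1+\gamma}{\mu M(K+1)}\cdot\frac{w_{i_1j}+\dots+w_{i_Jj}}J\ \le\ \frac2{\mu m}. \tag{7}$$

Edges of probability zero are omitted. The construction has polynomial size.

**Lemma 6.3.** If $\omega(H)\ge N^{1-1/J}$, then $\mathrm{OPT}=\Omega(N^{J-3}B)$.

*Proof.* Fix a clique of size $K$. Let $S'$ be the $m$ seeds in its groups. Let $L'$ be the $m$ relays whose labels use only its vertices. By (7), every $\ell\in L'$ satisfies $\sum_{u\in S'}p_{\ell,u}=(1+\gamma)/\mu$.

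Partition $S'\cup L'$ into blocks of $d$ seeds and $d$ relays. Within each block, insert all edges from seeds to relays. This solution is feasible.

With probability at least $1-1/e$, some seed in $S'$ is successful. Explore the blocks, starting from the block of this seed. To process a block, choose one seed known to be active in it and reveal that seed's $d$ inserted edges. For each relay so activated, reveal its edges into blocks not yet found. Every block hit by a live edge is now found.

Given the activated relays, different blocks are hit independently. Suppose that the edges revealed into a block have total probability $y$. Then $y=O(1/m)=o(\gamma)$, and the block is hit with probability between $y(1-y)$ and $y$.

Put $s=\lfloor\gamma m/(8d)\rfloor$. Each step activates $\mu$ relays in expectation. While fewer than $s$ blocks have been found, the number $\xi$ of new blocks therefore satisfies
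$$\mathbb E\xi\ge(1-o(\gamma))\,\mu\Big(\frac{1+\gamma}\mu-\frac{2ds}{\mu m}\Big)\ge1+\frac\gamma2,\qquad\mathbb E[\xi(\xi-1)]\le\Big(\frac{2d}\mu\Big)^2.$$
By Lemma 2.3, the full exploration processes $\Omega(\gamma s)=\Omega(\gamma^2m)$ blocks in expectation. Each processed block contributes $\mu B$ in conditional expectation. The lemma follows from (6). ∎

For the converse, define the *gain* of a relay under a feasible set $A$ by
$$\Gamma_\ell=\sum_{u\in S}p_{\ell,u}\,q\,|A_u^+|.$$

**Lemma 6.4.** Every relay has gain at most $1+\gamma$. All but at most $d\,\omega(H)^J$ relays have gain at most $1-\gamma$.

*Proof.* Let $x_j$ be the number of inserted edges that leave $S_j$, divided by $dM$. The cap gives $x_j\le1$, and the budget gives $\sum_jx_j\le K$. Put
$$y_i=\sum_jw_{ij}x_j\le K+x_i-\sum_{j\ne i,\ ij\notin E(H)}x_j\le K+1.$$
If two distinct nonadjacent vertices $i,j$ had $y_i,y_j>K$, we would have both $x_i>x_j$ and $x_j>x_i$. Hence $\{i:y_i>K\}$ is a clique.

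By (7), a relay labeled $(i_1,\dots,i_J)$ has gain
$$\Gamma_\ell=\frac{1+\gamma}{K+1}\cdot\frac{y_{i_1}+\dots+y_{i_J}}J\le1+\gamma.$$
If one entry of the label lies outside the clique, the average is at most $K+1-1/J$. The gain is then at most $(1+\gamma)(1-2\gamma)\le1-\gamma$. ∎

**Lemma 6.5.** If $\omega(H)\le N^{1/J}$, then $\mathrm{OPT}=O(N^2B)$.

*Proof.* Fix a feasible set $A$. Let $\Lambda$ be the expected number of active relays. Let $\tau(u,v)$ be the probability that $u$ reaches $v$ through live edges of $A$ only. For $u\in S$, define
$$\lambda_u=\frac1m+\sum_{\ell\in L}\Pr[\ell\text{ is active}]\,p_{\ell,u}=O\Big(\frac{1+\Lambda}m\Big).$$

Consider a live path from a successful seed to $v$ whose last edge is not from a relay to a follower. Either the path lies in $A$, or it has a last existing edge $\langle\ell,u\rangle$. In the second case, three events occur disjointly: $\ell$ is active, $\langle\ell,u\rangle$ is live, and $u$ reaches $v$ in $A$. By the BK inequality, such a path exists with probability at most $\sum_u\lambda_u\tau(u,v)$. Therefore

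$$\Lambda\le\sum_{u\in S}\lambda_u\sum_{\ell\in L}\tau(u,\ell),\qquad
\sigma(A,\mathbf p)\le\Lambda B+\sum_{u\in S}\lambda_u\sum_{v\in V}\tau(u,v). \tag{8}$$

Put $t=\lceil N^{J/3+1/2}\rceil$. If $\Delta>0$, then $\Delta^3\le\rho$. So (6) gives

$$t\max\{\Delta,0\}=O(N^{-7/6})=o(\gamma),\qquad m/t^3=O(N^{-3/2})=o(\gamma). \tag{9}$$

In particular, Lemma 6.1 applies with $\vartheta=1/t$. Call a path in $A$ *short* if it has fewer than $4t$ edges, and *long* otherwise. By the BK inequality, a long live path joins $u$ to $v$ with probability at most $a_uz_v$.

*Active relays.* Start a random walk at a seed $u$. At each step it takes each outgoing edge of $A$ with probability $1/d$, and otherwise stops. No inserted edge leaves a relay, so the walk completes at most one path from $u$ to $L$. Hence the sum of $d^{-j}$ over these paths, where $j$ is the length of the path, is at most $|A_u^+|/d$.

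By (9), a short path of length $j\ge1$ is live with probability $\mu^jd^{-j}\le(1+o(\gamma))\mu d^{-j}$. Thus
$$\sum_{\ell\in L}\tau(u,\ell)\le(1+o(\gamma))\,q|A_u^+|+a_u\sum_{\ell\in L}z_\ell.$$
Lemma 6.4 and $\omega(H)^J\le N$ give
$$\sum_u\lambda_u\,q|A_u^+|\le\mu+\sum_\ell\Pr[\ell\text{ is active}]\,\Gamma_\ell\le2+(1-\gamma)\Lambda+2\gamma dN.$$
Lemma 6.1 and (9) give
$$\sum_u\lambda_ua_u\sum_{\ell\in L}z_\ell=O\Big(\frac{1+\Lambda}m\cdot\frac{m^2}{t^3}\Big)=o(\gamma)(1+\Lambda).$$
Substituting into (8), we get $\Lambda\le(1-\gamma+o(\gamma))\Lambda+O(1+\gamma N)$. Hence $\Lambda=O(N)$ and $\lambda_u=O(N/m)$.

*All other nodes.* We claim that $\sum_{u\in S}\sum_v\tau(u,v)=O(|S|B)$.

If $\Delta<-n^{-1/4}$, counting paths gives
$$\sum_v\tau(u,v)\le\sum_{j\ge0}\mu^j=1/|\Delta|=n\rho=O(B).$$
Otherwise $\rho\ge n^{-3/4}$, so $n\rho\ge\rho^{-1/3}$, and (6) gives $t=O(B)$. Short paths contribute $O(|S|t)$ by (9). Long paths contribute $O(m^2/t^2)=O(mt)$ by Lemma 6.1 and (9). Since $m\le|S|$, the claim holds.

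Finally, $|S|\le Nm$. The second inequality in (8) now gives $\sigma(A,\mathbf p)=O(N^2B)$. ∎

By Lemmas 6.3 and 6.5, the ratio between the two optima is
$$O(N^{5-J})=O(N^{10}\rho)=O(n^{10/J}\rho)=o(n^\varepsilon\rho).$$
This proves Theorem 3.3. ∎

### 6.3 Proof of Theorem 3.4

For constant $\Delta>0$, the vanishing margin $\gamma$ of §6.2 is too small. We use a consequence of Manurangsi's Theorem 1 instead. His reduction is deterministic, so it applies to randomized algorithms under the randomized hypothesis.

**Theorem 6.6 ([17]).** Assume randomized Almost-ETH and fix $\eta\in(0,1)$. Given a graph $H$ and an integer $K$, no randomized polynomial-time algorithm distinguishes the case where $H$ has a $K$-clique from the case where every $K$ vertices span at most $\eta\binom K2$ edges.

**Construction.** Put $t=\lceil1/\Delta\rceil$, and let $\eta$ be a small constant that depends on $q$ and $d$. Let $H$ have $N$ vertices. We may assume that $K$ exceeds any given constant, since bounded $K$ can be handled by enumeration. Set
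$$k=m=\lfloor K/2\rfloor,\qquad s=\lfloor qm/3\rfloor\ge qm/4,\qquad B=N.$$
For each vertex of $H$, create one relay and one seed of success probability $1/m$. Whenever $i$ and $j$ are adjacent, add an edge of probability $2/s$ from relay $i$ to seed $j$.

**The clique case.** Take two disjoint $m$-subsets of the clique. Insert a matching from the seeds of the first to the relays of the second.

For large $m$, at least $2s$ matching edges are live with probability at least $1/2$. Fix $2s$ of them. One of their seeds is successful with probability at least $1-e^{-2s/m}\ge q/4$.

Explore these matched pairs from that seed. While fewer than $s$ pairs have been found, let each processed relay test its edges to exactly $s$ unfound pairs. The number of new pairs has law $\mathrm{Bin}(s,2/s)$. By Lemma 2.3, at least $s$ pairs are found with probability at least $1/2$. Hence

$$\mathrm{OPT}\ge\frac12\cdot\frac q4\cdot\frac12\cdot sN\ge\frac{q^2mN}{64}. \tag{10}$$

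**The sparse case.** Fix a feasible set $A$. Call an edge from a relay to a seed a *bridge* if both of its ends are incident to $A$. The seeds and relays incident to $A$ represent at most $2m\le K$ vertices of $H$. The probabilities of all bridges therefore sum to
$$\beta\le2\eta K^2/s\le72\eta m/q.$$

A path from a seed to a relay begins and ends with an inserted edge, and every existing edge on it is a bridge. So there are at most $m$ possible starting seeds and at most $m$ possible final relays. We bound the expected number of seed–relay pairs joined by a live path of each of three types.

1. *A bridge occurs among the first $2t$ or last $2t$ edges.* Fewer than $d^{2t}$ nodes can reach a given bridge by fewer than $2t$ inserted edges, and the same holds in the other direction. These paths contribute at most $2\beta d^{2t}m$.
2. *No such bridge occurs, and the path has fewer than $4t$ edges.* The path then lies in $A$. These paths contribute at most $md^{4t}$.
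3. *All remaining paths.* Their first $2t$ and last $2t$ edges form edge-disjoint paths in $A$. By the BK inequality and Lemma 6.1 with $\vartheta=\Delta$, they contribute at most $162q^2m^2\Delta^3$.

Each seed is successful with probability $1/m$. So the expected number of active relays is at most $2\beta d^{2t}+d^{4t}+162q^2m\Delta^3$. Seeds and directly linked followers add at most $2N$ to the spread. Choosing $\eta$ small and then $m$ large gives
$$\sigma(A,\mathbf p)\le163\,q^2mN\Delta^3.$$

Comparing with (10), the optima in the two cases differ by a factor $O(\Delta^3)$ with an absolute constant. For a large enough absolute $c'$, an algorithm with expected ratio $c'\Delta^3$ would distinguish the cases by the repetition argument of §3. This contradicts Theorem 6.6. ∎

## 7 ADDITIONAL RELATED WORK

**Topology optimization for IM.** The closest works are those of Chen and Tang [8], for uncertain seeds, and Chaoji et al. [6], for per-user limits. Castiglioni et al. [5] rule out a constant approximation of the influence increment when the instance prescribes the candidate edges. Ke et al. [14] insert edges of a common probability to improve two-terminal reliability, and give hardness results and heuristics. Bhaskara et al. [3] approximate the smallest pairwise connection probability. Corò et al. [9] maximize weighted reachability in restricted classes of deterministic graphs. Routing new edges through one hub is a familiar device in shortcut problems [18], and our connectors are a bounded-degree substitute for it.

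**Percolation and computational thresholds.** Comparing a random digraph with a branching process is classical [13]. The cube root in Lemma 5.1(ii) is the usual critical scaling of random regular graphs [19]. Lemonnier et al. [16] bound the spread in a given network through a spectral parameter, whereas our transition concerns the complexity of designing the network. A well-known computational transition at a probabilistic threshold is that of the hard-core model [21]. Lemma 6.4 encodes cliques by simultaneously satisfiable linear inequalities, in the spirit of Amaldi and Kann [1].

## 8 CONCLUSION

For the capped uniform-link problem of Definition 3.1, approximability is governed by whether the inserted links can sustain a cascade on their own. Below $qd=1$, it is NP-hard to beat the trivial ratio $1/n$ by a polynomial factor. At $qd=1$, the optimal exponent is $3/4$. Above it, random wiring between greedily chosen nodes gives a constant factor, whose cubic dependence on $qd-1$ is optimal under randomized Almost-ETH.

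We have not optimized the constants or evaluated the algorithm experimentally. It remains open whether Theorem 3.4 follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and whether the hardness persists when there are caps but no total budget.

## A MISSING PROOFS

*Proof of Lemma 2.1.* Let $F$ be the event that some seed is successful. We can sample conditionally on $F$: order the seeds, draw the first successful one from its conditional distribution, and sample the later seeds independently.

For (i), note that $f(U)=\Pr[F]\cdot\Pr[U\cap C\neq\emptyset\mid F]$. A uniform $h$-subset of $S$ meets $C$ with conditional probability at least $h/|S|$. So the conditional optimum is at least $h/|S|$. Draw $O(|S|\log n)$ conditional samples of $C$. By a Chernoff bound and a union bound over at most $n^h$ sets, with probability at least $0.99$ every empirical coverage is accurate to within $1\%$ of the optimum. Greedy maximum coverage [20] then gives $f(Q)\ge(1-1/e-0.02)f_h$. Hence $\mathbb Ef(Q)\ge f_h/2$.

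For (ii), return $\emptyset$ if $j=0$ and $V$ if $j\ge n$. Otherwise let $R$ be the set of nodes that reach a uniformly random node by a live path. This is the reverse reachable set of [4], and $g(W)=n\Pr[W\cap R\ne\emptyset]$. The optimal coverage is at least $j/n$, so the same argument applies with $O(n\log n)$ samples.

For (iii), the number of active nodes is zero outside $F$ and lies in $[1,n]$ on $F$. By Hoeffding's inequality, polynomially many conditional samples estimate its mean as required. ∎

*Proof of Lemma 2.3.* Put $x=2\beta/\nu<1$. While fewer than $s$ items have been found, conditionally on the past,
$$\mathbb E(1-x)^\xi\le1-x\,\mathbb E\xi+\frac{x^2}2\,\mathbb E[\xi(\xi-1)]\le1-x.$$
Let $U_i$ be the number of unprocessed items after $i$ steps, so that $U_0=1$ and $U_{i+1}=U_i-1+\xi$. Stop when $s$ items have been found or when $U_i=0$. This happens within $s$ steps, and until then $(1-x)^{U_i}$ is a supermartingale. It starts at $1-x$ and equals $1$ if the exploration dies out. So the exploration dies out before finding $s$ items with probability at most $1-x$. ∎
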